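# When Can the Ambiguity Axioms of Distributionally Robust Second-Order Stochastic Dominance Be Derived?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Delage characterize distributionally robust second-order stochastic dominance (DRSOSD) through two axioms on ambiguity, each of which is one half of the conclusion. We replace both by transitivity, monotonicity, law invariance, independence, diversification and continuity. For bounded payoffs and a convex ambiguity set that allows events to be split (half-open segments excepted), we identify the smallest and the largest extension of second-order dominance with these properties. This gives an exact condition on the ambiguity set under which each of the two axioms can be derived. Both conditions hold for every Wasserstein ball of positive radius on a compact convex support with more than one point, once an independent randomization device is added. On arbitrary spaces, given transitivity, diversification, ambiguity monotonicity and invariance under payoff caps, we show that indecisiveness need only be assumed for sure payoffs.

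## 1. Introduction

### 1.1. Stochastic dominance under ambiguity

Let $\mathcal P$ be a non-empty set of probability measures on $(\Omega,\mathcal F)$. Let $\mathcal L$ be the space of bounded measurable payoffs,¹ and let $\mathcal U\subseteq\mathcal L$ contain the *unambiguous* ones, whose distribution $F_X^P$ is the same for all $P\in\mathcal P$. We write $x\wedge t=\min(x,t)$.

**Definition (SOSD and DRSOSD).** The second-order stochastic dominance (SOSD) relation $X\succeq^P_{(2)}Y$ holds if $\mathbb E_P[X\wedge t]\ge\mathbb E_P[Y\wedge t]$ for all $t\in\mathbb R$. Its robust version is
$$[\text{DRSOSD}]\qquad X\succeq_{(*)}Y\iff X\succeq^P_{(2)}Y\quad\forall P\in\mathcal P .$$

These relations were brought to optimization by [Dentcheva and Ruszczyński 2003, 2010]. DRSOSD is only one way to extend SOSD, and [Montes et al. 2014] list six others. The following result, stated as in its authors' 2022 INFORMS presentation, argues for DRSOSD. It assumes a *non-atomic* space, in which each $X$ and $P$ admit an $X^P\in\mathcal U$ with distribution $F_X^P$.

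**Theorem ([Peng and Delage 2024]).** *A relation $\succeq$ equals $\succeq_{(*)}$ if it agrees with SOSD on $\mathcal U$ and satisfies:*

- *(Ambiguity Monotonicity, AM) $X^P\succeq Y^P$ for all $P\in\mathcal P$ implies $X\succeq Y$.*
- *(Maximal Ambiguity Indecisiveness, MAI) $X^P\not\succeq Y^P$ for some $P\in\mathcal P$ implies $X\not\succeq Y$.*

Given agreement on $\mathcal U$, AM is the implication $X\succeq_{(*)}Y\Rightarrow X\succeq Y$, and MAI is its converse. A modeler who doubts that every model should hold a veto will therefore simply reject MAI. We ask when both axioms follow from principles that prescribe no such veto.

¹ Peng and Delage use $\bigcap_P\mathcal L_\infty(P)$. If $\mathcal P$ is closed under countable mixtures, as Wasserstein balls are, each element of that space equals a bounded function almost surely under every $P$.

### 1.2. Relevant studies

- [Delage et al. 2019] study risk measures that depend only on the set of distributions of a payoff. We borrow this notion of law invariance.
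- [Arrow and Hurwicz 1972], [Maskin 1979] and [de Cooman and Miranda 2007] show that, under complete ignorance, invariance leaves only criteria based on extreme outcomes. Theorem 1 can be read as a counterpart for a prescribed ambiguity set and a stochastic order.
- [Jaffray 1989], [Olszewski 2007] and [Gajdos et al. 2008] obtain Hurwicz-type or contraction criteria for complete preferences. The weight in our Lemma 2 arises in a similar way. [Rogers and Ryan 2012] relate additivity of the Hurwicz criterion to central symmetry, and [Hartmann 2021] studies its multiple representations.
- [Bewley 2002], [Nau 2006] and [Galaabaatar and Karni 2013] represent incomplete preferences by unanimity over *some* set of priors. Our question is when that set must be the given one.
- The cone argument in Lemma 1 follows [Aumann 1962] and [Dubra et al. 2004]. Assumption 1 is the range convexity used by [Nehring 2009].

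### 1.3. Outline

Section 2 contains the main result, which assumes neither AM nor MAI. In exchange, it requires convexity and a stronger form of non-atomicity. Section 3 specializes it to common ambiguity sets. Section 4 treats other stochastic orders and spaces with no structure. Proofs are in the appendices.

## 2. Axiomatic Motivation

### 2.1. Assumptions and axioms

- **Assumption 1 (Divisibility).** For each $A\in\mathcal F$ and $\lambda\in[0,1]$, some event $B\subseteq A$ has $P(B)=\lambda P(A)$ for all $P\in\mathcal P$.
- **Assumption 2 (Convexity).** $\mathcal P$ is convex and has at least two elements. If it is a line segment, it contains its endpoints.

Assumption 1 implies non-atomicity, since repeated halving produces an unambiguous uniform variable. It holds whenever a randomization device is added, that is, when $\Omega=\Xi\times[0,1]$ and each $P$ has the form $Q\otimes\mathrm{Leb}$. Indeed, writing $A_\xi$ for the section of $A$, one can take
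$$B=\{(\xi,u)\in A:\mathrm{Leb}(A_\xi\cap[0,u])\le\lambda\,\mathrm{Leb}(A_\xi)\}.$$

Let $X_AZ$ equal $X$ on $A$ and $Z$ elsewhere. Consider the following properties of a relation $\succeq$ on $\mathcal L$.

- **A1 (Monotone Order).** $\succeq$ is transitive, and $X\ge Y$ pointwise implies $X\succeq Y$.
- **A2 (SOSD on $\mathcal U$).** $\succeq$ agrees with SOSD on $\mathcal U$.
- **A3 (Law Invariance).** If $W\in\mathcal U$ and $\{F_X^P:P\in\mathcal P\}=\{F_{X'}^P:P\in\mathcal P\}$, then $X\succeq W\iff X'\succeq W$.
- **A4 (Independence).** If, under every $P\in\mathcal P$, the event $A$ has the same probability $\lambda\in(0,1)$ and is independent of $(X,Y,Z)$, then $X\succeq Y\iff X_AZ\succeq Y_AZ$.
- **A5 (Diversification).** $X\succeq Y$ implies $(X+Y)/2\succeq Y$.
- **A6 (Continuity).** If $X_n\succeq Y_n$, the sequences are uniformly bounded, and $\sup_P\mathbb E_P[|X_n-X|+|Y_n-Y|]\to0$, then $X\succeq Y$.

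Axiom A3 concerns only unambiguous benchmarks, and all six extensions of [Montes et al. 2014] satisfy it. All the other axioms hold for SOSD under a single nominal model, a relation that ignores ambiguity altogether.

### 2.2. Which extensions remain?

Write $\underline{\mathbb E}=\inf_{P\in\mathcal P}\mathbb E_P$ and $\overline{\mathbb E}=\sup_{P\in\mathcal P}\mathbb E_P$.

**Definition (Hurwicz Dominance).** For $\alpha\in\mathbb R$, let $H_\alpha(Z)=\alpha\,\underline{\mathbb E}[Z]+(1-\alpha)\,\overline{\mathbb E}[Z]$ and
$$X\succeq_\alpha Y\iff H_\alpha(X\wedge t-Y\wedge t)\ge0\quad\forall t\in\mathbb R.$$
The weight $\alpha$ is *admissible* if $H_\alpha$ is superadditive on $\mathcal L$ and $H_\alpha(Z)\ge 0$ whenever $Z\ge0$.

The relation $\succeq_\alpha$ becomes more demanding as $\alpha$ grows, and $\succeq_1$ is DRSOSD.

**Proposition 1 (Admissible Weights).** *Under Assumption 2, the admissible weights form an interval $[\alpha_-,\alpha_+]$ with*
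$$\tfrac12\le\alpha_-\le1\le\alpha_+=\frac1{1-r},\qquad r:=\max\{s\ge0:P\ge sQ\ \ \forall P,Q\in\mathcal P\}<1 .$$

For compact finite-dimensional $\mathcal P$, the superadditivity condition reads as follows in terms of support functions: $\alpha_-<1$ exactly when a scaled copy of $-\mathcal P$ is a Minkowski summand of $\mathcal P$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *The relations $\succeq_\alpha$, $\alpha\in[\alpha_-,\alpha_+]$, are distinct and satisfy A1–A6.*
2. *Every relation $\succeq$ satisfying A1–A6 obeys*
$$X\succeq_{\alpha_+}Y\ \Longrightarrow\ X\succeq Y\ \Longrightarrow\ X\succeq_{\alpha_-}Y\qquad\forall X,Y\in\mathcal L .$$
3. *A1–A6 imply AM if and only if $\alpha_+=1$, and they imply MAI if and only if $\alpha_-=1$. Hence they characterize DRSOSD if and only if $\alpha_-=\alpha_+=1$.*

## 3. Special Cases

Let $S(\mathcal P)$ be the supremum of $\sum_i\sup_{P\in\mathcal P}P(A_i)$ over finite measurable partitions $\{A_i\}$ of $\Omega$.

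**Proposition 2 (Large Ambiguity Sets).** *Under Assumption 2,*
$$\alpha_-\ge1-1/S(\mathcal P)\qquad\text{and}\qquad 1/\alpha_+\ge1-1/S(\mathcal P).$$
*In particular, $S(\mathcal P)=\infty$ gives $\alpha_-=\alpha_+=1$.*

**Corollary (Reduction to DRSOSD).** *Let $\Omega=\Xi\times[0,1]$ and $\mathcal P=\{Q\otimes\mathrm{Leb}:Q\in\mathcal Q\}$. Then DRSOSD is the only relation satisfying A1–A6 in each of these cases:*

- *$\Xi\subset\mathbb R^m$ is compact and convex with more than one point, and $\mathcal Q$ is a type-1 Wasserstein ball of radius $\epsilon>0$ around any $\hat P$ on $\Xi$, for any norm.*
- *$\mathcal Q=\{Q:\mathrm{KL}(Q\|\mu)\le\epsilon\}$, where $\epsilon>0$ and $\mu$ is non-atomic.*

The first case covers the data-driven model of Peng and Delage for every sample and every positive radius.

**Proposition 3 (Scenario Sets and Symmetric Sets).** *Suppose that Assumption 2 holds.*

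1. *If $\mathcal P$ is the convex hull of $n\ge3$ affinely independent measures, then $\alpha_-=1$.*
2. *If $\mathcal P$ is centrally symmetric about $P_0$, then $\alpha_-=1/2$, and $\succeq_{1/2}$ is SOSD under $P_0$.*

Thus, under Assumption 1, three affinely independent scenarios already make MAI a consequence of A1–A6. For a symmetric set, these axioms cannot even exclude the nominal model.

**Proposition 4 (Role of the Axioms).** *Under Assumptions 1 and 2, remove from A1–A6 any one of transitivity, monotonicity, A2, A3, A4 or A5. Then some relation other than DRSOSD satisfies all that remains.*

## 4. Extensions

### 4.1. Other stochastic orders

Let $\mathcal V$ be a family of continuous, coordinatewise non-decreasing functions on $\mathbb R^d$. For bounded random vectors, write $X\succeq^{\mathcal V}_{(*)}Y$ if $\mathbb E_P[v(X)]\ge\mathbb E_P[v(Y)]$ for all $v\in\mathcal V$ and $P\in\mathcal P$. This includes first-order, higher-order and multivariate dominance. If AM is retained, the same condition on $\mathcal P$ yields MAI for all these orders.

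**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\alpha_-=1$. Let $\succeq$ be a transitive relation on bounded random vectors that satisfies A3 and A4, contains $\succeq^{\mathcal V}_{(*)}$, and agrees with it on unambiguous vectors. Then $\succeq$ equals $\succeq^{\mathcal V}_{(*)}$.*

### 4.2. Arbitrary spaces

By Proposition 3, A1–A6 do not suffice for every $\mathcal P$. On any space, however, MAI can be confined to sure payoffs.

**Theorem 3.** *Let $\mathcal P$ be any non-empty set of probability measures on any measurable space. A relation $\succeq$ on $\mathcal L$ equals DRSOSD if and only if it is transitive, satisfies A5, and has these properties:*

- *(AM) $X\succeq_{(*)}Y$ implies $X\succeq Y$.*
- *(Cap Invariance) $X\succeq Y$ implies $X\wedge t\succeq Y\wedge t$ for all $t\in\mathbb R$.*
- *(Sure-Payoff Indecisiveness) For a constant $c$, $c\succeq Y$ implies $c\ge\mathbb E_P[Y]$ for all $P\in\mathcal P$.*

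## 5. Concluding Remarks

- Under Assumptions 1 and 2, two numbers attached to $\mathcal P$ decide whether AM and MAI follow from A1–A6.
- For the Wasserstein balls of the Corollary both follow, so any other extension of SOSD violates at least one of A1–A6.
- When $\alpha_-<\alpha_+$, we have found the two extreme solutions but have not classified those in between. We also leave open whether A6 can be dropped.

## Bibliography

- Arrow, K. J., L. Hurwicz. 1972. An optimality criterion for decision-making under ignorance. In *Uncertainty and Expectations in Economics*. Blackwell.
- Aumann, R. J. 1962. Utility theory without the completeness axiom. *Econometrica* 30.
- Bewley, T. F. 2002. Knightian decision theory. Part I. *Decisions in Economics and Finance* 25.
- de Cooman, G., E. Miranda. 2007. Symmetry of models versus models of symmetry. arXiv:0801.1966.
- Delage, E., D. Kuhn, W. Wiesemann. 2019. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science* 65.
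- Dentcheva, D., A. Ruszczyński. 2003. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization* 14.
- Dentcheva, D., A. Ruszczyński. 2010. Robust stochastic dominance and its application to risk-averse optimization. *Mathematical Programming* 123.
- Dubra, J., F. Maccheroni, E. A. Ok. 2004. Expected utility theory without the completeness axiom. *Journal of Economic Theory* 115.
- Gajdos, T., T. Hayashi, J.-M. Tallon, J.-C. Vergnaud. 2008. Attitude toward imprecise information. *Journal of Economic Theory* 140.
- Galaabaatar, T., E. Karni. 2013. Subjective expected utility with incomplete preferences. *Econometrica* 81.
- Hartmann, L. 2021. α-maxmin expected utility with non-unique prior. Working paper, University of Basel.
- Jaffray, J.-Y. 1989. Linear utility theory for belief functions. *Operations Research Letters* 8.
- Luenberger, D. G. 1969. *Optimization by Vector Space Methods*. Wiley.
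- Maskin, E. 1979. Decision-making under ignorance with implications for social choice. *Theory and Decision* 11.
- Montes, I., E. Miranda, S. Montes. 2014. Stochastic dominance with imprecise information. *Computational Statistics & Data Analysis* 71.
- Nau, R. 2006. The shape of incomplete preferences. *Annals of Statistics* 34.
- Nehring, K. 2009. Imprecise probabilistic beliefs as a context for decision-making under ambiguity. *Journal of Economic Theory* 144.
- Olszewski, W. 2007. Preferences over sets of lotteries. *Review of Economic Studies* 74.
- Peng, C., E. Delage. 2024. Data-driven optimization with distributionally robust second order stochastic dominance constraints. *Operations Research* 72, 1298–1316.
- Rogers, R., M. Ryan. 2012. Additivity and uncertainty. *Economics Bulletin* 32, 1858–1864.

## Appendix A. Preliminaries

For every $\alpha$, the functional $H_\alpha$ is positively homogeneous, satisfies $H_\alpha(Z+c)=H_\alpha(Z)+c$, and obeys
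$$|H_\alpha(Z)-H_\alpha(Z')|\le(|\alpha|+|1-\alpha|)\,\overline{\mathbb E}|Z-Z'|.\tag{1}$$
It is non-increasing in $\alpha$. It is monotone in $Z$ if $\alpha$ is admissible or lies in $[0,1]$.

Under Assumption 2, we fix an event $B_0$ with $p:=\inf_PP(B_0)<q:=\sup_PP(B_0)$. A measurable map is *simple* if it takes finitely many values. For such a map $\zeta$, put $R(\zeta):=\{\mathbb E_P[\zeta]:P\in\mathcal P\}$.

**Proof of Proposition 1.** Each inequality defining admissibility is affine in $\alpha$ and holds at $\alpha=1$. The admissible weights therefore form a closed interval containing $1$. Superadditivity gives
$$0\ge H_\alpha(\mathbf 1_{B_0})+H_\alpha(-\mathbf 1_{B_0})=(2\alpha-1)(p-q),$$
so $\alpha\ge1/2$.

For $\alpha\ge1$, $H_\alpha$ is a non-negative combination of the superadditive maps $\underline{\mathbb E}$ and $-\overline{\mathbb E}$. It is non-negative on $\{Z\ge0\}$ exactly when $\alpha P\ge(\alpha-1)Q$ for all $P,Q\in\mathcal P$, that is, when $(\alpha-1)/\alpha\le r$. Finally, $r<1$ because $\mathcal P$ is not a singleton. ∎

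The first lemma encodes $\succeq$ as a cone. Let $G\subset\mathbb R^d$ be finite with $|G|\ge2$, and let $E$ be the space of signed measures on $G$ with total mass zero.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $\succeq$ be transitive, satisfy A3 and A4, and be indifferent between unambiguous $G$-valued variables with the same distribution. Then there is a convex cone $C\ni0$ of simple maps $\Omega\to E$ such that:*

*(a) For $G$-valued $X,Y$, we have $X\succeq Y\iff\delta_X-\delta_Y\in C$.*

*(b) Whether $\zeta\in C$ depends only on $R(\zeta)$.*

*(c) For each simple $\zeta$ there are $\eta>0$ and $G$-valued $X,W$, with $W$ unambiguous, whose laws differ by $\eta\,\mathbb E_P[\zeta]$ under every $P$. Moreover, $\zeta\in C\iff X\succeq W$.*

**Proof.** *Step 1: realization.* Let $\kappa$ be a simple map from $\Omega$ to the probability measures on $G$. By Assumption 1, each level set of $\kappa$ can be split in the proportions that $\kappa$ prescribes. This gives a variable with law $\mathbb E_P[\kappa]$ under every $P$, which we say *realizes* $\kappa$. Splitting the level sets of a simple triple $(X,Y,Z)$ likewise gives an event as in A4, for any $\lambda\in(0,1)$.

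*Step 2: only laws matter.* Let $\pi_X:=(P\circ X^{-1})_{P\in\mathcal P}$. By Step 1, the set $\Pi$ of these profiles, over all $G$-valued $X$, is convex. Let $n=|G|$, and let $\upsilon$ be the uniform law on $G$.

Suppose $\pi_X=\pi_Y$. Let $Z$ realize $(n\upsilon-\delta_X)/(n-1)$, and take $A$ as in A4 with $\lambda=1/n$. Both $X_AZ$ and $Y_AZ$ have law $\upsilon$ under every $P$, so they are indifferent. By A4, so are $X$ and $Y$. Hence $\succeq$ induces a preorder on $\Pi$, and A4 becomes
$$\pi\succeq\pi'\iff\lambda\pi+(1-\lambda)\sigma\succeq\lambda\pi'+(1-\lambda)\sigma\qquad\forall\sigma\in\Pi,\ \lambda\in(0,1).\tag{2}$$

*Step 3: the cone.* Let $D:=\{s(\pi-\pi'):s>0,\ \pi\succeq\pi'\}$. If $\pi\succeq\pi'$ and $\sigma\succeq\sigma'$, two uses of (2) give
$$\lambda\pi+(1-\lambda)\sigma\succeq\lambda\pi'+(1-\lambda)\sigma'.$$
Thus $D$ is a convex cone.

Next, suppose $\pi-\pi'=s(\sigma-\sigma')$ with $s>0$ and $\sigma\succeq\sigma'$. For $\lambda=1/(1+s)$,
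$$\lambda\pi+(1-\lambda)\sigma'=\lambda\pi'+(1-\lambda)\sigma\succeq\lambda\pi'+(1-\lambda)\sigma',$$
so $\pi\succeq\pi'$ by (2). Therefore $\pi\succeq\pi'\iff\pi-\pi'\in D$.

*Step 4: conclusion.* Define $C:=\{\zeta:(\mathbb E_P[\zeta])_{P\in\mathcal P}\in D\}$. Then (a) holds. For (c), choose $\eta$ so small that $\upsilon+\eta\zeta\ge0$, and let $X$ and $W$ realize $\upsilon+\eta\zeta$ and $\upsilon$. The set of laws of $X$ is $\upsilon+\eta R(\zeta)$. Given two maps with the same $R$, we can use a common $\eta$ and $W$, so A3 gives (b). ∎

The second lemma explains where the Hurwicz weight comes from.

**Lemma 2.** *Suppose that Assumption 2 holds. Let $K$ be a convex cone of simple real functions that contains every simple $Z\ge0$ but not $-1$. Assume that whether $Z\in K$ depends only on $R(Z)$. Then there is an admissible $\alpha$ such that, for all simple $Z$,*
$$H_\alpha(Z)>0\ \Longrightarrow\ Z\in K\ \Longrightarrow\ H_\alpha(Z)\ge0 .$$

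**Proof.** Let $V(Z):=\sup\{c:Z-c\in K\}$. Clearly $V(Z)\ge\min Z$. If $Z-c\in K$, adding $\max Z-Z$ shows that $\max Z-c\in K$, so $c\le\max Z$. Thus $V$ is finite and $V(c)=c$ for constants.

By the hypotheses on $K$, the map $V$ is superadditive and monotone, depends only on $R(Z)$, and satisfies $V(sZ+c)=sV(Z)+c$ for $s>0$. It is therefore continuous in the supremum norm. Moreover, $V(Z)>0\Rightarrow Z\in K\Rightarrow V(Z)\ge0$. It remains to show that $V=H_\alpha$ for an admissible $\alpha$.

Let $N$ be the subspace of simple functions for which $R(Z)$ is a singleton. On $N$, we have $V=H_\alpha$ for every $\alpha$. For $Z\notin N$, define
$$\tilde Z:=\frac{Z-\underline{\mathbb E}[Z]}{\overline{\mathbb E}[Z]-\underline{\mathbb E}[Z]},\qquad a(Z):=1-V(\tilde Z),$$
so that $V(Z)=H_{a(Z)}(Z)$. Since $\mathcal P$ is convex, $R(\tilde Z)$ is one of the four intervals with endpoints $0$ and $1$. The continuous function $a$ thus takes at most four values.

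- If $N$ has codimension at least two, its complement is path-connected, so $a$ is constant.
- Otherwise, the functionals $\mathbb E_P-\mathbb E_Q$, which all vanish on $N$, span a line. Then $\mathcal P$ is a segment, closed by Assumption 2. Hence $R(\tilde Z)=[0,1]$ for all $Z\notin N$, and $a$ is again constant.

Thus $V=H_\alpha$ on simple functions for a single $\alpha$. By (1), superadditivity and non-negativity extend to $\mathcal L$, so $\alpha$ is admissible. ∎

## Appendix B. Proof of Theorem 1

**Part 1.** Let $\alpha$ be admissible and put $D_t:=X\wedge t-Y\wedge t$. Superadditivity of $H_\alpha$ gives transitivity, and its monotonicity gives the rest of A1. Axioms A2 and A3 are immediate from the definition. Mixing as in A4 multiplies every $\mathbb E_P[D_t]$ by $\lambda$, which gives A4. Axiom A5 follows from
$$\tfrac{X+Y}2\wedge t-Y\wedge t\ge\tfrac12D_t,$$
and A6 follows from (1).

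To separate the relations, let $m_\alpha:=\alpha q+(1-\alpha)p$. This is strictly increasing in $\alpha$. It lies in $[0,1]$, because $m_\alpha\ge p$ and $1-m_\alpha=H_\alpha(1-\mathbf 1_{B_0})\ge0$. For $c,t\in[0,1]$,
$$H_\alpha(c\wedge t-\mathbf 1_{B_0}\wedge t)=c\wedge t-t\,m_\alpha,$$
and other thresholds add no condition. Since $c\wedge t\ge ct$, we obtain
$$c\succeq_\alpha\mathbf 1_{B_0}\iff c\ge m_\alpha\qquad\text{for }c\in[0,1].\tag{3}$$
The relations are therefore distinct.

**Part 2.** Let $\succeq$ satisfy A1–A6.

*Step 1: coordinates.* Take a grid $G=\{t_0<\dots<t_k\}$ with constant step $h$, and let $C$ be the cone of Lemma 1. Give $\nu\in E$ the coordinates $\nu_j:=\int(x\wedge t_j)\,\nu(dx)$, $j=1,\dots,k$. The corresponding basis of $E$ is
$$e_j=\frac{2\delta_{t_j}-\delta_{t_{j-1}}-\delta_{t_{j+1}}}h\quad(j<k),\qquad e_k=\frac{\delta_{t_k}-\delta_{t_{k-1}}}h .$$
The $j$-th coordinate of $\delta_X-\delta_Y$ is $X\wedge t_j-Y\wedge t_j$. For $G$-valued variables, SOSD need only be checked at $t_1,\dots,t_k$. So A2 and Lemma 1(c) give:
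$$\text{a constant }\nu\text{ belongs to }C\iff\nu_j\ge0\ \ \forall j.\tag{4}$$

*Step 2: $C$ contains every simple map with non-negative coordinates.* It suffices to show that $\mathbf 1_Be_j\in C$ for every event $B$ and every $j$. All the variables in this step equal $t_0$ outside $B$.

For $j=k$, let $X=t_k$ and $Y=t_{k-1}$ on $B$. Then $X\succeq Y$ by A1, and $\delta_X-\delta_Y=h\mathbf 1_Be_k$.

For $j<k$, split $B$ into halves by Assumption 1. Let $Y$ equal $t_{j-1}$ on one half and $t_{j+1}$ on the other, and let $Y'$ exchange these values. Since $R(\delta_{Y'}-\delta_Y)=\{0\}$, Lemma 1 gives $Y'\succeq Y$. By A5, $X:=(Y+Y')/2\succeq Y$. As $X=t_j$ on $B$,
$$\mathbb E_P[\delta_X-\delta_Y]=\tfrac h2P(B)\,e_j\qquad\forall P\in\mathcal P.$$
Lemma 1(a) and (b) now give $\mathbf 1_Be_j\in C$.

*Step 3: two scalar cones.* Consider the projection and the section
$$K^j:=\{\zeta_j:\zeta\in C\},\qquad K_j:=\{Z:Ze_j\in C\}.$$
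Both are convex cones and contain every simple $Z\ge0$. By Step 2,
$$Z\in K^j\iff Ze_j+M\textstyle\sum_{i\ne j}e_i\in C\text{ for some constant }M.$$
By Lemma 1(b), membership in either cone depends only on $R(Z)$. By (4), neither contains $-1$. Apply Lemma 2 to each, and recall that $H_{\alpha_+}\le H_\alpha\le H_{\alpha_-}$ for admissible $\alpha$. We get
$$\zeta\in C\ \Longrightarrow\ H_{\alpha_-}(\zeta_j)\ge0\ \ \forall j,\tag{5}$$
$$H_{\alpha_+}(\zeta_j)>0\ \ \forall j\ \Longrightarrow\ \zeta=\textstyle\sum_j\zeta_je_j\in C.\tag{6}$$

*Step 4: $X\succeq Y$ implies $X\succeq_{\alpha_-}Y$.* Fix $t$ and $h>0$. Choose a grid of step $h$ that covers the ranges of $X$ and $Y$ and has $t=t_j$ for some $j\ge1$. Round $X$ up to $X^\uparrow$ and $Y$ down to $Y^\downarrow$ on this grid. Then $X^\uparrow\succeq Y^\downarrow$ by A1. By (5),
$$0\le H_{\alpha_-}(X^\uparrow\wedge t-Y^\downarrow\wedge t)\le H_{\alpha_-}(X\wedge t-Y\wedge t)+2h .$$
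Let $h\to0$.

*Step 5: $X\succeq_{\alpha_+}Y$ implies $X\succeq Y$.* For $n\ge2$, take a grid of step $1/n$ that covers both ranges and lies in a bounded interval independent of $n$. Rounding as above gives $X^\uparrow\succeq_{\alpha_+}Y^\downarrow$.

Let $A$ have probability $1/n$ and be independent of $(X^\uparrow,Y^\downarrow)$ under every $P$. Set $(X_n,Y_n)=(t_k,t_0)$ on $A$, and $(X_n,Y_n)=(X^\uparrow,Y^\downarrow)$ elsewhere. For every $j\ge1$,
$$H_{\alpha_+}(X_n\wedge t_j-Y_n\wedge t_j)=\frac{t_j-t_0}n+\Big(1-\frac1n\Big)H_{\alpha_+}(X^\uparrow\wedge t_j-Y^\downarrow\wedge t_j)>0 .$$
By (6) and Lemma 1(a), $X_n\succeq Y_n$. Since $\overline{\mathbb E}[|X_n-X|+|Y_n-Y|]=O(1/n)$, A6 gives $X\succeq Y$.

**Part 3.** Under A2, AM says that $\succeq$ contains $\succeq_1$, and MAI says that $\succeq$ is contained in $\succeq_1$. Part 2 gives the former when $\alpha_+=1$ and the latter when $\alpha_-=1$. By Part 1, $\succeq_{\alpha_+}$ is a counterexample to AM when $\alpha_+>1$, and $\succeq_{\alpha_-}$ is a counterexample to MAI when $\alpha_-<1$. ∎

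## Appendix C. Proofs for Section 3

**Proof of Proposition 2.** For any finite partition, superadditivity and $0\le\alpha_-\le1$ give
$$1=H_{\alpha_-}(1)\ge\sum_iH_{\alpha_-}(\mathbf 1_{A_i})\ge(1-\alpha_-)\sum_i\sup_QQ(A_i).$$
For any fixed $P\in\mathcal P$, we also have $1=\sum_iP(A_i)\ge r\sum_i\sup_QQ(A_i)$. Take suprema over partitions and use $1/\alpha_+=1-r$. ∎

**Proof of the Corollary.** Both sets are convex and satisfy Assumption 1. A singleton or a segment has $S(\mathcal P)\le2$. It therefore suffices to show that $S(\mathcal P)=\infty$, which gives Assumption 2 and lets us apply Proposition 2 and Theorem 1.

The Wasserstein ball contains $(1-\theta)\hat P+\theta\delta_\xi$ for every $\xi\in\Xi$, where $\theta=\min(1,\epsilon/\operatorname{diam}\Xi)$. Since $\Xi$ is infinite, $S(\mathcal P)\ge n\theta$ for every $n$.

For the second set, split $\Xi$ into $n\ge2$ cells $A_i$ of $\mu$-probability $1/n$. By convexity of the divergence, $\mathcal Q$ contains $(1-\theta_n)\mu+\theta_n\mu(\cdot\mid A_i)$, where $\theta_n=\min(1,\epsilon/\log n)$. Hence $S(\mathcal P)\ge n\theta_n\to\infty$. ∎

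**Proof of Proposition 3.** Affinely independent probability measures $P_1,\dots,P_n$ are linearly independent. So there are $Z_1,Z_2\in\mathcal L$ with $\mathbb E_{P_j}[Z_i]=1$ if $i=j$ and $0$ otherwise. Since $n\ge3$,
$$H_\alpha(Z_1)=H_\alpha(Z_2)=H_\alpha(Z_1+Z_2)=1-\alpha .$$
Superadditivity then forces $\alpha\ge1$.

In the symmetric case, $R(Z)$ has midpoint $\mathbb E_{P_0}[Z]$. Thus $H_{1/2}=\mathbb E_{P_0}$, and $1/2$ is admissible. ∎

**Proof of Proposition 4.** Recall that $D_t=X\wedge t-Y\wedge t$. In each row below, the remaining axioms are checked as in Part 1 of Appendix B. The last column gives a comparison on which the relation differs from DRSOSD; see (3) with $\alpha=1$.

| Removed | $X\succeq Y$ means | Difference from DRSOSD |
|---|---|---|
| Transitivity | $X\succeq_{1/2}Y$ | $(p+q)/2\succeq\mathbf 1_{B_0}$ |
| Monotonicity | $X\succeq_{(*)}Y$, and $\mathbb E_P[X-Y]$ does not depend on $P$ | $\mathbf 1_{B_0}\not\succeq0$ |
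| A2 | $\underline{\mathbb E}[X-Y]\ge0$ | an unambiguous fair $\pm1$ bet is $\succeq0$ |
| A3 | $X\succeq_{(2)}^{P_0}Y$, for a fixed $P_0\in\mathcal P$ with $P_0(B_0)<q$ | $P_0(B_0)\succeq\mathbf 1_{B_0}$ |
| A4 | $\underline{\mathbb E}[X\wedge t]\ge\underline{\mathbb E}[Y\wedge t]$ for all $t$ | $p\succeq\mathbf 1_{B_0}$ |
| A5 | $\underline{\mathbb E}[D_{t_1}]+\sum_{i=2}^k\underline{\mathbb E}[D_{t_i}-D_{t_{i-1}}]\ge0$ for all $k$ and $t_1<\dots<t_k$ | $0\not\succeq Y_0$ |

In the A4 row, A5 holds because $X\mapsto\underline{\mathbb E}[X\wedge t]$ is concave. In the last row, monotonicity holds because $X\ge Y$ makes $D_t$ non-negative and non-decreasing in $t$, and A2 holds because the sum telescopes on $\mathcal U$. The variable $Y_0$ equals $\pm1$ on two halves of $B_0$ and $0$ elsewhere. We have $0\succeq_{(*)}Y_0$, but the thresholds $(0,1)$ give the sum $(p-q)/2<0$. ∎

## Appendix D. Proofs for Section 4

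**Proof of Theorem 2.** Let $G$ be a finite product grid with least point $g_0$, and let $C$ be the cone of Lemma 1. Put
$$D_0:=\Big\{\nu\in E:\int v\,d\nu\ge0\ \ \forall v\in\mathcal V\Big\}.$$
By Lemma 1(c), the constant maps in $C$ are exactly the elements of $D_0$, and $C$ contains every simple $D_0$-valued map.

The closed convex cone $D_0$ contains the measures $\delta_x-\delta_{g_0}$, which span $E$. It therefore has an interior point $e$, and its dual cone $D_0^*$ is pointed and generated by its extreme rays. Fix $u$ on such a ray, scaled so that $u(e)=1$, and define
$$K:=\{Z\text{ simple}:\ \forall\varepsilon>0\ \ \exists\nu\in E\text{ with }u(\nu)\le\varepsilon\text{ and }Ze+\nu\in C\}.$$
This convex cone contains every simple $Z\ge0$, and membership depends only on $R(Z)$. It excludes $-1$, because $\nu-e\in D_0$ forces $u(\nu)\ge1$. Lemma 2 and $\alpha_-=1$ give $\underline{\mathbb E}[Z]\ge0$ for all $Z\in K$.

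Let $\zeta\in C$. The map $w:=\zeta-u(\zeta)e$ takes finitely many values $w_1,\dots,w_n$, all in $\ker u$. A conic linear program that is strictly feasible and bounded below has the same value as its dual [Luenberger 1969, §8.6]. Hence
$$\inf\{u(\nu):\nu-w_i\in D_0\ \forall i\}=\max\Big\{\sum_iu_i(w_i):u_i\in D_0^*,\ \sum_iu_i=u\Big\}.$$
Here a large multiple of $e$ is strictly feasible, and $0$ is a lower bound. By extremality, every feasible $u_i$ is a multiple of $u$, so the common value is $0$.

For feasible $\nu$, we have $u(\zeta)e+\nu=\zeta+(\nu-w)\in C$. Thus $u(\zeta)\in K$, and $u(\mathbb E_P[\zeta])\ge0$ for all $P$. Since the extreme ray was arbitrary, $\mathbb E_P[\zeta]\in D_0$ for all $P$. By Lemma 1(a), this proves the theorem for $G$-valued vectors.

For general $X\succeq Y$, round $X$ up and $Y$ down on a product grid. Since $\succeq$ is transitive and contains $\succeq^{\mathcal V}_{(*)}$, we have $X^\uparrow\succeq Y^\downarrow$, and hence $X^\uparrow\succeq_{(*)}^{\mathcal V}Y^\downarrow$. Let the mesh tend to zero and use the continuity of each $v$. ∎

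**Proof of Theorem 3.** DRSOSD has all the listed properties. Conversely, let $\succeq$ have them. By AM and Cap Invariance, it suffices to prove that $X\succeq Y$ implies $\overline{\mathbb E}[Y-X]\le0$.

Jensen's inequality and AM give $\overline{\mathbb E}[X]\succeq X$ for every $X$. Transitivity and Sure-Payoff Indecisiveness then yield
$$X\succeq Y\ \Longrightarrow\ \overline{\mathbb E}[X]\ge\overline{\mathbb E}[Y].\tag{7}$$

Suppose that $X\succeq Y$ and $\delta:=\overline{\mathbb E}[Y-X]>0$. Put $Z_0:=Y-X-\delta$, $\gamma:=\underline{\mathbb E}|Z_0|$ and $b:=\sup|Y|$. Let $Z:=Z_0$ if $\gamma>0$, and $Z:=-|Z_0|$ if $\gamma=0$. In both cases,
$$\overline{\mathbb E}[Z]=0\qquad\text{and}\qquad X\le Y-\delta-Z .$$

We claim that $Y\succeq_{(*)}Y+\lambda Z$ for all large $\lambda$. If $\gamma=0$, this holds because $Z\le0$. If $\gamma>0$, then $\mathbb E_P[Z]\le0$ implies $\mathbb E_P[Z^-]\ge\gamma/2$ for every $P$, where $Z^-=\max(-Z,0)$. There are three ranges of thresholds.

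- For $t\le-b$, we have $(Y+\lambda Z)\wedge t\le t=Y\wedge t$.
- For $t\ge b$, we have $\mathbb E_P[(Y+\lambda Z)\wedge t]\le\mathbb E_P[Y]=\mathbb E_P[Y\wedge t]$.
- For $|t|\le b$, we have $(Y+\lambda Z)\wedge t\le b-\lambda Z^-$. Once $\lambda\ge4b/\gamma$, the expectation of the right side is at most $-b\le\mathbb E_P[Y\wedge t]$.

This proves the claim. By AM and transitivity, $X\succeq Y+\lambda Z$ for large $\lambda$. By A5,
$$\tfrac12(X+Y+\lambda Z)\succeq Y+\lambda Z .$$
The left side is pointwise at most $Y+\frac{\lambda-1}2Z-\frac\delta2$. With $f(\lambda):=\overline{\mathbb E}[Y+\lambda Z]$, implication (7) gives
$$f(\lambda)\le f\Big(\frac{\lambda-1}2\Big)-\frac\delta2\qquad\text{for all large }\lambda .$$
Because $\overline{\mathbb E}[Z]=0$, the function $f$ is non-increasing on $[0,\infty)$ and bounded below by $-b$. It therefore has a finite limit, and letting $\lambda\to\infty$ contradicts $\delta>0$. ∎
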